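# A Full-Newton Step without a Gap between Feasibility and Quadratic Convergence for Nonsymmetric Conic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** In linear optimization, Darvay's square-root step is strictly feasible and quadratically convergent under one and the same condition, $\sigma<1$. We prove that this holds on every proper cone with a logarithmically homogeneous self-concordant barrier. The proximity measure $\sigma$ is extended through the Fitzpatrick function of the barrier, and the step is computed at the scaling point. If $\sigma<1$, the full step is strictly feasible and $\sigma^+\le 1-\sqrt{1-\sigma^2}$. Both the radius and the bound are sharp for this class. For a barrier with parameter $n$, we obtain a feasible method that, started near the central path, needs about $0.72\sqrt n\log(n\mu^0/\epsilon)$ Newton systems. We also obtain an infeasible method with update $\theta=1/(2n)$ and one centering step, provided that the starting point dominates a complementary optimal pair. Between two Newton systems, both methods make a bounded number of solves with the Hessian of the barrier alone.

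**Key words:** *nonsymmetric conic optimization, full-Newton step, quadratic convergence, scaling point, infeasible interior-point method*

**Mathematics Subject Classification:** *90C25, 90C51*

## 1 Introduction

We study the conic optimization problem

$$(P)\qquad \min\{c^Tx: Ax=b,\ x\in K\}$$

together with its dual

$$(D)\qquad \max\{b^Ty: A^Ty+s=c,\ s\in K^*\}.$$

Here $A\in R^{m\times N}$ has full row rank, $N\ge2$, and $K$ is a proper cone (closed, convex, pointed, with nonempty interior). The cone is given by a logarithmically homogeneous self-concordant barrier $F$ with parameter $n\ge2$. Linear optimization (LO) is the case $K=R^n_+$, $F(x)=-\sum\log x_i$.

Roos [14] introduced an infeasible interior-point method (IIPM) for LO in which no step is damped. It was later carried over to symmetric cones [5] and simplified [15]. Zhang, Bai, Xu and Jin [18] gave a variant whose feasibility step aims at a neighborhood of the central path and whose centering step is that of Darvay [2]. They chose this step to remove the *gap* between the condition for feasibility of a full step and the condition for its quadratic convergence.

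Our question arises from comparing two facts.

1. In LO, let $\sigma=\|e-\sqrt{xs/\mu}\|$. If $\sigma<1$, Darvay's step is strictly feasible and
$$\sigma^+\le 1-\sqrt{1-\sigma^2}\le\sigma^2. \tag{1.1}$$
This extends to symmetric cones, where a Jordan algebra supplies the square root [17].

2. For a general barrier, the usual full step [13, 16] is analyzed with $\eta=\|s+\mu F'(x)\|_x^*/\mu$. It is strictly feasible for $\eta<1$, but the estimate $\eta^+\le\eta^2/(1-\eta)^2$ gives progress only for $\eta<(3-\sqrt5)/2$. Hildebrand [6] determined the exact worst case of Newton's method on self-concordant functions. Already in one variable, a full step can turn the decrement $\lambda$ into $4-\lambda^2-4\sqrt{1-\lambda^2}$, which tends to $3$ as $\lambda\to1$. No damping rule gives a bound below $(1+o(1))\lambda^2$ as $\lambda\to0$.

*Does the disappearance of the gap depend on the symmetry of the cone, or can it be achieved for every barrier?*

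We show that it can be achieved for every barrier, with (1.1) unchanged (Theorem 4.5). Note that the bound in (1.1) behaves like $\sigma^2/2$ near zero. The key observation is that the measure of [2, 18] can be written without a square root of $xs$:

$$\sigma^2=\max_u\ \Big(\frac{x}{\sqrt\mu}-u\Big)^T\Big(\frac{s}{\sqrt\mu}+F'(u)\Big).$$

Darvay's step is the linearization of the centering equation at the maximizer. For $\sigma<1$, we also prove that this is the only linearization point that minimizes the worst-case length of the step (Theorem 4.7).

Two algorithms follow.

- **A feasible method.** From a start with $\eta\le3/4$, the coefficient of $\sqrt n\log(1/\epsilon)$ in the number of Newton systems is $0.72$. The coefficient is $8$ for the full-step method of Papp and Varga [13], and about $1/0.23\approx4.35$ for the optimally tuned primal Newton method [6]; see [3] for a predictor-corrector variant. We know of no smaller coefficient than ours for general barriers.
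- **An infeasible method.** The IIPM of [18] extends to all proper cones, under the conic form of its assumption on the starting point. The factor $16\sqrt2\,n$ of [18], and $8n$ of [15], becomes $4n$. This comparison concerns methods that follow the perturbed problems with a fixed update. Self-dual embeddings attain the order $\sqrt n$ by other means.

These counts refer to linear systems that involve $A$. Each linearization point costs a bounded number of further solves with $F''$. They are cheap for products of low-dimensional cones, such as exponential and power cones. If a solve with $F''$ costs as much as a Newton system, we claim no saving in time.

Several ingredients come from earlier work. Scaling points and their variational description are due to Nesterov and Todd [12]. Nesterov [10] used them on nonsymmetric cones, where he obtains them by primal Newton steps. Other primal-dual scalings appear in [8, 19]. The maximum above is, up to a bilinear term, the Fitzpatrick function [4] of $F'$; see [1] for the logarithm. We recall from a talk by Hildebrand [7] that scaling points are nearest points on the graph of $-F'$ in an indefinite metric, and that this graph has reach one. Lemma 4.1 is that statement. We prove it in full but do not claim it as new.

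Section 2 collects the facts on barriers and perturbed problems. Section 3 defines the proximity measure, the steps and the algorithms. Section 4 analyzes the centering step, Section 5 derives the iteration bounds, and Section 6 concludes.

For $w\in\operatorname{int}K$ we write $H_w=F''(w)$, $\tilde w=-F'(w)$ and $\langle p,q\rangle_w=p^TH_wq$. The associated norm is $\|\cdot\|_w$, and $\|s\|_w^*=\|H_w^{-1}s\|_w$. In LO, $e$ is the all-one vector and operations on vectors are componentwise. Logarithms are natural and arithmetic is exact.

## 2 Preliminaries

### 2.1 The barrier and the central path

The barrier $F$ is of class $C^3$ on $\operatorname{int}K$, has a positive definite Hessian, tends to infinity at the boundary, and satisfies $F(tw)=F(w)-n\log t$. We use the following standard properties [9, Chapter 4], [11, Chapter 2].

- **(F1)** $|F'''(w)[p,q,r]|\le2\|p\|_w\|q\|_w\|r\|_w$.
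- **(F2)** If $\|p\|_w<1$, then $w+p\in\operatorname{int}K$, $\tilde w+H_wp\in\operatorname{int}K^*$, and
$$p^T(F'(w+p)-F'(w))\le\frac{\|p\|_w^2}{1-\|p\|_w}.$$
- **(F3)** For $s\in\operatorname{int}K^*$, the sublevel sets of $F(u)+s^Tu$ are compact subsets of $\operatorname{int}K$.
- **(F4)** $H_ww=\tilde w$, $\|w\|_w^2=n$, $F'(tw)=F'(w)/t$ and $H_{tw}=H_w/t^2$.

Letting $p$ range over the open unit ball in (F2) gives

$$\|x'\|_w\le\tilde w^Tx'\quad(x'\in K),\qquad \|s'\|_w^*\le w^Ts'\quad(s'\in K^*). \tag{2.1}$$

A pair $(x,s)$ is *interior* if $x\in\operatorname{int}K$ and $s\in\operatorname{int}K^*$. A feasible interior pair is the $\mu$-center if $s=-\mu F'(x)$. By (F4), this means that $(x,s)=\sqrt\mu\,(w,\tilde w)$ for some $w$.

### 2.2 The perturbed problems

For the infeasible method we fix $w^0\in\operatorname{int}K$ and $\xi>0$, and start from

$$x^0=\xi w^0,\quad y^0=0,\quad s^0=\xi\tilde w^0,\quad\mu^0=\xi^2. \tag{2.2}$$

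Let $r_b^0=b-Ax^0$ and $r_c^0=c-s^0$. For $0\le\nu\le1$, the perturbed problems $(P_\nu)$ and $(D_\nu)$ have the constraints

$$Ax=b-\nu r_b^0,\quad x\in K,\qquad A^Ty+s=c-\nu r_c^0,\quad s\in K^*. \tag{2.3}$$

For this method only, we assume that $(P)$ and $(D)$ have feasible solutions $x^*$ and $(y^*,s^*)$ with

$$(x^*)^Ts^*=0,\qquad x^0-x^*\in K,\qquad s^0-s^*\in K^*. \tag{2.4}$$

If a complementary optimal pair exists, (2.4) holds for all large $\xi$. In LO with $w^0=e$, it is the condition $\|x^*+s^*\|_\infty\le\xi$ of [14, 18].

## 3 The New Full-Newton Steps

### 3.1 The proximity measure

For an interior pair $(x,s)$ and $\mu>0$, define

$$f(u)=\Big(\frac x{\sqrt\mu}-u\Big)^T\Big(\frac s{\sqrt\mu}-\tilde u\Big),\qquad \sigma(x,s;\mu)^2=\sup_{u\in\operatorname{int}K}f(u). \tag{3.1}$$

The supremum is nonnegative because $f(x/\sqrt\mu)=0$.

Given a *reference point* $w\in\operatorname{int}K$, we define the *coordinates* $(k,h)$ of an arbitrary pair $(x,s)$ by

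$$\frac x{\sqrt\mu}=w+k+h,\qquad\frac s{\sqrt\mu}=\tilde w+H_w(k-h). \tag{3.2}$$

Throughout, $\kappa=\|k\|_w$ and $\lambda=\|h\|_w$. Then

$$f(w)=\kappa^2-\lambda^2\le\sigma^2. \tag{3.3}$$

By (F4), $h=(x-H_w^{-1}s)/(2\sqrt\mu)$. Thus $h=0$ exactly when $H_wx=s$, and in that case $w$ is called a *scaling point*.

**Lemma 3.1.** *For an interior pair, the superlevel sets of $f$ are compact, and the critical points of $f$ are the scaling points. In particular, the supremum in (3.1) is attained at a scaling point.*

*Proof.* After dividing $x$ and $s$ by $\sqrt\mu$ we may take $\mu=1$. Convexity of $F$ gives

$$f(u)=(x-u)^Ts+F'(u)^T(x-u)\le x^Ts+F(x)-\big(F(u)+s^Tu\big),$$

so compactness follows from (F3). Also $f'(w)=H_w(x-w)-(s-\tilde w)=2H_wh$. □

Expanding (3.1) with (F4), we get

$$\sigma(x,s;\mu)^2=\frac{x^Ts}\mu+n-\frac1{\sqrt\mu}\min_u\,(s^Tu+x^T\tilde u). \tag{3.4}$$

In LO the minimizer is $\sqrt{x/s}$, so $\sigma=\|e-\sqrt{xs/\mu}\|$. In general, $\sigma=0$ forces $k=h=0$ at a maximizer, so a feasible pair with $\sigma=0$ is the $\mu$-center.

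### 3.2 The centering step and the feasibility step

The *centering step at $w$* is the solution of

$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad H_w\Delta x+\Delta s=-2\sqrt\mu\,H_wk. \tag{3.5}$$

The *feasibility step at $w$* is the solution of

$$A\Delta^fx=\theta\nu r_b^0,\qquad A^T\Delta^fy+\Delta^fs=\theta\nu r_c^0,\qquad H_w\Delta^fx+\Delta^fs=-\sqrt\mu\,H_w(k+\theta w). \tag{3.6}$$

We call (3.5) and (3.6) *Newton systems*. They are uniquely solvable because $AH_w^{-1}A^T$ is positive definite. Neither requires the conjugate barrier. All steps are taken in full.

**Remark 3.2.** In LO with $w=\sqrt{x/s}$, the third equations become

$$s\Delta x+x\Delta s=2(\sqrt{\mu xs}-xs),\qquad s\Delta^fx+x\Delta^fs=(1-\theta)\sqrt{\mu xs}-xs.$$

These are the two directions of [18]. For any barrier, the choice $w=x/\sqrt\mu$ turns (3.5) into the usual system of [13, 16]. At that point $k=-h$ and $\kappa=\lambda=\eta/2$.

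### 3.3 The algorithms

An approximate scaling point is enough. The procedure SCALE($\delta$) keeps $(x,s,\mu)$ fixed and repeats the update

$$w:=w+\frac{h}{1+\kappa+2\lambda}, \tag{3.7}$$

recomputing $(k,h)$ each time, until $\lambda\le\delta$. It does not involve $A$.

**Algorithm 1 (feasible method)**

> **Input:** $\epsilon>0$, $\mu=\mu^0$, and a strictly feasible $(x,y,s)$ with $\eta\le3/4$.
>
> Set $\alpha:=25/(36\sqrt n)$ and $w:=x/\sqrt\mu$. Take the step (3.5).
>
> **While** $x^Ts>\epsilon$:
> 1. Call SCALE(1/200).
> 2. Set $\mu:=\mu/(1+\alpha)^2$.
> 3. Take the step (3.5).

**Algorithm 2 (infeasible method)**

> **Input:** $\epsilon>0$ and the starting point (2.2).
>
> Set $\theta:=1/(2n)$, $\mu:=\mu^0$, $\nu:=1$ and $w:=w^0$.
>
> **While** $\max\{x^Ts,\|b-Ax\|,\|c-A^Ty-s\|\}>\epsilon$:
> 1. Call SCALE(1/100) and take the feasibility step (3.6).
> 2. Set $\mu:=(1-\theta)\mu$ and $\nu:=(1-\theta)\nu$.
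> 3. Call SCALE(1/100) and take the centering step (3.5).

## 4 Analysis of the Centering Step

### 4.1 An inequality for self-concordant barriers

The function $f$ need not be concave. The next lemma takes the place of concavity.

**Lemma 4.1.** *If a pair has coordinates $(k,0)$ at $w$ with $\kappa<1$, then it is interior and $w$ is the unique maximizer of $f$.*

*Proof.* The pair is interior by (F2). Take $\mu=1$. At a critical point $u$ we have $f(u)=\|x-u\|_u^2$, and (F1) gives

$$f''(u)[p,p]=F'''(u)[x-u,p,p]-2\|p\|_u^2\le-2\big(1-\sqrt{f(u)}\big)\|p\|_u^2.$$

Hence $f''(u)$ is negative definite at every critical point with $f(u)<1$.

Consider the flow $\dot u=f'(u)$, whose right-hand side is $C^1$. Since $f$ does not decrease along trajectories, Lemma 3.1 shows that they exist for all positive times. A critical point $u$ with $f(u)<1$ is asymptotically stable, so its basin of attraction $B(u)$ is open. This applies to $w$, because $f(w)=\kappa^2<1$.

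Let $B=B(w)$, and let $\bar B$ be its closure in $\operatorname{int}K$. On $\bar B$ we have $f\le f(w)<1$. Suppose that $B\ne\operatorname{int}K$. By connectedness, the relatively closed set $\Gamma=\bar B\setminus B$ is nonempty. By Lemma 3.1, $f$ attains its maximum over $\Gamma$ at some point $u$.

The trajectory from $u$ stays in $\bar B$, by continuous dependence on the initial point. It never enters $B$, since otherwise $u\in B$. So it stays in $\Gamma$, and maximality forces $f'(u)=0$. Then $B(u)$ is a neighborhood of $u$ disjoint from $B$, which contradicts $u\in\bar B$.

Thus every trajectory converges to $w$, and $f(u)<f(w)$ for all $u\ne w$. □

For $u,w\in\operatorname{int}K$, put

$$p=u-w,\qquad g=H_w^{-1}\big(F'(u)-F'(w)\big).$$

By (3.2), $f(u)=\langle k+h-p,\ k-h+g\rangle_w$. That is,

$$f(u)=\kappa^2-\lambda^2+\langle k,g-p\rangle_w+\langle h,g+p\rangle_w-\langle p,g\rangle_w. \tag{4.1}$$

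**Corollary 4.2.** *For all $u,w\in\operatorname{int}K$, one has $\|g-p\|_w\le\langle p,g\rangle_w$.*

*Proof.* For any $k$ with $\|k\|_w<1$, apply Lemma 4.1 to the pair with coordinates $(k,0)$. By (4.1), the inequality $f(u)\le f(w)$ reads $\langle k,g-p\rangle_w\le\langle p,g\rangle_w$. Take the supremum over $k$. □

### 4.2 An upper bound for $\sigma$

**Theorem 4.3.** *If a pair has coordinates with $\kappa+\lambda<1$ at some reference point, then it is interior and*

$$\sigma(x,s;\mu)\le1-\sqrt{(1-\kappa)^2-\lambda^2}.$$

*Proof.* The pair is interior by (F2). Fix $u$, and write $\langle p,g\rangle_w=2\cosh\phi-2$ with $\phi\ge0$. Corollary 4.2 gives

$$\|g-p\|_w\le2\cosh\phi-2,\qquad\|g+p\|_w^2=\|g-p\|_w^2+4\langle p,g\rangle_w\le4\sinh^2\phi.$$

Substitution in (4.1) yields

$$f(u)\le\kappa^2-\lambda^2+2(1-\kappa)-2\big[(1-\kappa)\cosh\phi-\lambda\sinh\phi\big].$$

Let $\rho=\sqrt{(1-\kappa)^2-\lambda^2}$, and choose $\phi_0$ with $1-\kappa=\rho\cosh\phi_0$ and $\lambda=\rho\sinh\phi_0$. The bracket equals $\rho\cosh(\phi-\phi_0)\ge\rho$. The terms before it add up to $1+\rho^2$. Hence $f(u)\le(1-\rho)^2$ for every $u$. □

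By Remark 3.2, $\eta<1$ implies $\sigma\le1-\sqrt{1-\eta}$. So the region $\sigma<1$ contains the whole region $\eta<1$.

### 4.3 Feasibility and quadratic convergence

Let $P$ be the projector onto $\ker A$ that is orthogonal for $\langle\cdot,\cdot\rangle_w$. Then $R=I-2P$ is an isometry for $\|\cdot\|_w$, and $PH_w^{-1}A^T=0$.

Let $(x^+,s^+)$ be the result of the step (3.5) from an interior pair. Denote its coordinates at the same point $w$ by $(k^+,h^+)$. We call $\lambda^+=\|h^+\|_w$ the *length* of the step.

**Lemma 4.4.** *For every reference point, $k^+=0$ and $h^+=h+Rk$. Moreover,*

$$\lambda^+\le\lambda+\kappa\le\lambda+\sqrt{\sigma^2+\lambda^2},\qquad(x^+)^Ts^+=\mu\big(n-(\lambda^+)^2\big).$$

*If $\lambda^+<1$, then $(x^+,s^+)$ is interior and $\sigma(x^+,s^+;\mu)\le1-\sqrt{1-(\lambda^+)^2}$.*

*Proof.* In the equation $\Delta x+H_w^{-1}\Delta s=-2\sqrt\mu\,k$, the first term lies in the range of $P$ and the second in its kernel. Therefore

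$$\Delta x=-2\sqrt\mu\,Pk,\qquad H_w^{-1}\Delta s=-2\sqrt\mu\,(I-P)k.$$

With (3.2) this gives $k^+=0$ and $h^+=h+Rk$. The bound on $\lambda^+$ follows from (3.3). By (F4), $(x^+)^Ts^+=\mu\langle w+h^+,w-h^+\rangle_w$, which gives the duality gap. The last assertion is Theorem 4.3 for the coordinates $(0,h^+)$. □

We can now answer the question of the introduction.

**Theorem 4.5.** *Let $F$ be any logarithmically homogeneous self-concordant barrier for $K$. Let $(x,y,s)$ be strictly feasible with $\sigma=\sigma(x,s;\mu)<1$. Then the scaling point is unique, and the full step (3.5) at this point is strictly feasible. It satisfies*

$$\sigma(x^+,s^+;\mu)\le\frac{\sigma^2}{1+\sqrt{1-\sigma^2}},\qquad(x^+)^Ts^+=\mu(n-\sigma^2).$$

*Proof.* A scaling point exists by Lemma 3.1. Any scaling point has $\kappa\le\sigma<1$ by (3.3), so by Lemma 4.1 it is the unique maximizer of $f$. Hence $\kappa=\sigma$. Lemma 4.4 applies with $\lambda^+=\|Rk\|_w=\sigma$. □

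**Remark 4.6.** For $\mu=1$, the proofs of Lemma 4.1, Corollary 4.2, Theorem 4.3 and the bound on $\sigma^+$ use only (3.2) and (F1)–(F3), with "scaling point" meaning $h=0$. They therefore hold for every closed self-concordant function with positive definite Hessian, which is the setting of [6]. One replaces $\operatorname{int}K$ by the domain of $F$, and $\operatorname{int}K^*$ by the range of $-F'$.

### 4.4 Optimality of the step

Neither the radius nor the bound in Theorem 4.5 can be improved. In LO take $n=2$, $A=(1\ \ 0)$, $\mu=1$ and $x=s=(1+\sigma,1)$. Then $x^+=(1+\sigma,1)$ and $s^+=(1-\sigma,1)$. The bound is attained for every $\sigma<1$, and strict feasibility is lost at $\sigma=1$.

The choice of the reference point is optimal for each individual barrier, in the following sense.

**Theorem 4.7.** *Fix an interior pair with $\sigma(x,s;\mu)<1$. For every reference point $w$,*

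$$\max_A\lambda^+=\kappa+\lambda\ge\sigma,$$

*where $A$ ranges over the matrices of full row rank with $N$ columns. Equality holds on the right if and only if $w$ is the scaling point.*

*Proof.* Choose $k'$ with $\|k'\|_w=\kappa$ and $\|h+k'\|_w=\kappa+\lambda$. Let $\ker A$ be the line spanned by $k-k'$, or a line orthogonal to $k$ if $k'=k$. Then $Rk=k'$, so Lemma 4.4 gives the value of the maximum.

If $\kappa+\lambda\ge1$, then $\kappa+\lambda>\sigma$. Otherwise, Theorem 4.3 gives

$$\sigma\le1-\sqrt{(1-\kappa-\lambda)(1-\kappa+\lambda)}\le\kappa+\lambda,$$

and the last inequality is strict when $\lambda>0$. At the scaling point, $\lambda=0$ and $\kappa=\sigma$. □

**Remark 4.8.** Self-concordance is also necessary for Theorem 4.3. Suppose only that $F$ is $C^3$ with positive definite Hessian. Let $\|d\|_w=1$ and $z=\frac14H_w^{-1}F'''(w)[d,d,\cdot]$. For the coordinates $(0,td)$ and $p=td-t^2z$, we have $g=td+t^2z+o(t^2)$, so $f(w+p)=t^4\|z\|_w^2+o(t^4)$. The bound of the theorem forces $\|z\|_w\le1/2$, and hence $|F'''(w)[d,d,d]|\le2$.

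### 4.5 The cost of the reference point

**Lemma 4.9.** *Let $\sigma(x,s;\mu)\le1/2$ and $0<\delta\le1/4$. If $\lambda\le1$ at the initial reference point, then SCALE($\delta$) stays in $\operatorname{int}K$ and stops after at most $16\log(2/\delta)$ updates.*

*Proof.* Let $D=\sigma^2-f(w)=\sigma^2-\kappa^2+\lambda^2\ge0$. Initially $D\le5/4$.

We first show that $D\le2\lambda^2$ at every $w$. This is clear if $\kappa\ge\sigma$ or $\lambda\ge1/2$. Otherwise $\kappa+\lambda<1$, and Theorem 4.3 gives

$$\lambda^2\ge(1-\kappa)^2-(1-\sigma)^2=(\sigma-\kappa)(2-\sigma-\kappa)\ge\sigma^2-\kappa^2.$$

Next put $M=1+\kappa+\lambda$, $t=1/(M+\lambda)$ and $p=th$. Then $1-\|p\|_w=Mt>0$, so $w+p\in\operatorname{int}K$. By (4.1), Corollary 4.2 and (F2),

$$\begin{aligned}f(w+p)-f(w)&=2\langle h,p\rangle_w+\langle k+h,g-p\rangle_w-\langle p,g\rangle_w\\&\ge2t\lambda^2-M\,\frac{t^2\lambda^2}{Mt}=t\lambda^2.\end{aligned}$$

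By (3.3), $\kappa\le\frac12+\lambda$. So each update lowers $D$ by at least $\psi(\lambda)=\lambda^2/(\frac32+3\lambda)$. Since $\psi$ is increasing and $D\le5/4$,

$$\psi(\lambda)\ge\psi\big(\sqrt{D/2}\big)=\frac D{3+6\sqrt{D/2}}\ge\frac D8.$$

If $\lambda>\delta$ after $j$ updates, then $\frac49\delta^2\le\psi(\delta)\le D\le\frac54\exp(-j/8)$. This implies $j+1\le16\log(2/\delta)$. □

An update needs one solve with $H_w$. If $F$ is a sum of barriers on cones of bounded dimension, this takes $O(N)$ operations once the Hessian blocks are evaluated.

## 5 Analysis of the Algorithms

### 5.1 The feasible method

**Lemma 5.1.** *Let $\sigma=\sigma(x,s;\mu)$ and suppose that $x^Ts\le\mu(n-\sigma^2)$. Then for $\alpha>0$,*

$$\sigma\big(x,s;\mu/(1+\alpha)^2\big)^2\le\sigma^2+n\alpha^2.$$

*Proof.* Put $\beta=1+\alpha$ and $G=x^Ts/\mu$. The minimum in (3.4) does not depend on $\mu$. So the left-hand side equals

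$$\beta^2G+n-\beta(G+n-\sigma^2)=\beta\sigma^2+\alpha(\beta G-n)\le(1-\alpha^2)\sigma^2+n\alpha^2.\qquad\square$$

**Theorem 5.2.** *Start Algorithm 1 from a strictly feasible point with $\eta\le3/4$, and let $\epsilon<n\mu^0$. All iterates are strictly feasible, and $x^Ts\le\epsilon$ holds after at most*

$$1+\Big\lceil\big(0.72\sqrt n+0.25\big)\log\frac{n\mu^0}\epsilon\Big\rceil$$

*Newton systems. The number of updates (3.7) between two systems is bounded by an absolute constant.*

*Proof.* We show by induction that every step has length $\lambda^+\le\sqrt3/2$. For the first step, $\lambda^+\le\eta\le3/4$ by Remark 3.2 and Lemma 4.4.

After such a step, Lemma 4.4 gives strict feasibility and $\sigma\le\min\{1/2,\lambda^+\}$. Hence $x^Ts\le\mu(n-\sigma^2)$, and Lemma 4.9 applies to the call of SCALE. The update of $\mu$ multiplies $h$ by $1+\alpha<2$, so afterwards $\lambda\le1/100$. By Lemmas 5.1 and 4.4, the next step has length at most

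$$\frac1{100}+\sqrt{\frac14+\frac{625}{1296}+\frac1{10^4}}<0.8659<\frac{\sqrt3}2.$$

This completes the induction. Finally, $x^Ts\le n\mu$ after each step, and $\log(1+\alpha)\ge2\alpha/(2+\alpha)$ gives

$$\frac1{2\log(1+\alpha)}\le\frac1{2\alpha}+\frac14=0.72\sqrt n+0.25.\qquad\square$$

### 5.2 The effect of the feasibility step

From now on we assume (2.4). Let $(x,y,s)$ be strictly feasible for $(P_\nu)$ and $(D_\nu)$, with $\mu=\nu\mu^0$ and $x^Ts\le n\mu$. Put

$$\bar x=x^*+\nu(x^0-x^*),\qquad\bar s=s^*+\nu(s^0-s^*).$$

The next lemma is the conic form of a standard argument; compare [18, Lemma 4.8].

**Lemma 5.3.** *One has $s^T\bar x+x^T\bar s\le2n\mu$.*

*Proof.* The pair $(\bar x,\bar s)$ satisfies the equations in (2.3) for a suitable $\bar y$. Hence $(x-\bar x)^T(s-\bar s)=0$, and the left-hand side equals $x^Ts+\bar x^T\bar s$.

By (2.4), $(x^0-x^*)^T(s^0-s^*)\ge0$, that is, $(x^0)^Ts^*+(s^0)^Tx^*\le n\mu^0$. Therefore $\bar x^T\bar s\le\nu^2n\mu^0+\nu(1-\nu)n\mu^0=n\mu$. □

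Let $(x^f,s^f)$ be the result of the step (3.6), and let $\gamma=\sqrt{1-\theta}$. Denote by $(k^f,h^f)$ the coordinates of this pair at $w$ with respect to $\mu^+=\gamma^2\mu$.

**Lemma 5.4.** *If $\kappa+\lambda<1$, then*

$$\|k^f\|_w\le\frac{\kappa+(1-\gamma)^2\sqrt n}{2\gamma},\qquad\|h^f\|_w\le\frac{\gamma\kappa}2+\frac{(1+\gamma^2)\lambda}{2\gamma}+\frac{n\theta}{\gamma(1-\kappa-\lambda)}.$$

*Proof.* By (3.2) and (F4), $x+H_w^{-1}s=2\sqrt\mu\,(w+k)$. The third equation of (3.6) then gives

$$2\gamma(w+k^f)=(1+\gamma^2)w+k. \tag{5.1}$$

Thus $2\gamma k^f=k+(1-\gamma)^2w$, which proves the first bound.

For the second bound, consider the linear map

$$\Pi(x',s')=\big((I-P)x'+PH_w^{-1}s'\big)/\sqrt\mu.$$

It takes the same value on all pairs that satisfy the equations in (2.3) for a given $\nu$. Put $q_1=\Pi(x^*,s^*)$ and $q_2=\nu\,\Pi(x^0-x^*,s^0-s^*)$. Applying $\Pi$ to $(x,s)$ and to $(x^f,s^f)$ gives

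$$q_1+q_2=w+k+Rh,\qquad q_1+\gamma^2q_2=\gamma(w+k^f+Rh^f).$$

Since $2(q_1+\gamma^2q_2)=(1+\gamma^2)(q_1+q_2)+\theta(q_1-q_2)$, subtracting (5.1) yields

$$2\gamma Rh^f=\gamma^2k+(1+\gamma^2)Rh+\theta(q_1-q_2). \tag{5.2}$$

For $x'\in K$ and $s'\in K^*$, (2.1) and (3.2) give

$$\frac{s^Tx'+x^Ts'}{\sqrt\mu}\ge(1-\kappa-\lambda)\big(\|x'\|_w+\|s'\|_w^*\big)\ge(1-\kappa-\lambda)\sqrt\mu\,\|\Pi(x',s')\|_w.$$

We apply this to the two pairs that define $q_1$ and $q_2$. They lie in $K\times K^*$ by (2.4), and their sum is $(\bar x,\bar s)$. By Lemma 5.3,

$$\|q_1\|_w+\|q_2\|_w\le\frac{2n}{1-\kappa-\lambda}.$$

The second bound now follows from (5.2). □

### 5.3 Fixing $\theta$

**Lemma 5.5.** *Let $\theta=1/(2n)$. Suppose that an iteration of Algorithm 2 starts at a strictly feasible point of $(P_\nu)$ and $(D_\nu)$ with*

$$\sigma(x,s;\mu)\le\tfrac18,\qquad x^Ts\le n\mu,\qquad\lambda\le1.$$

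*Then both steps give interior pairs, Lemma 4.9 applies to both calls of SCALE, and the same conditions hold at the end of the iteration for the new $\mu$ and $\nu$.*

*Proof.* Lemma 4.9 applies to the first call. Afterwards $\lambda\le0.01$, and $\kappa\le0.126$ by (3.3). Since $n\ge2$, we have $\sqrt3/2\le\gamma<1$ and

$$(1-\gamma)^2\sqrt n=\frac1{4n^{3/2}(1+\gamma)^2}\le0.026.$$

Lemma 5.4 gives

$$\|k^f\|_w\le0.088,\qquad\|h^f\|_w\le0.063+0.011+0.669=0.743.$$

These two bounds add up to less than one. By Theorem 4.3, $(x^f,s^f)$ is interior and

$$\sigma(x^f,s^f;\mu^+)\le1-\sqrt{0.912^2-0.743^2}<0.472.$$

So Lemma 4.9 applies to the second call. By Lemma 4.4, the centering step has length

$$\lambda^+\le0.01+\sqrt{0.472^2+0.01^2}<0.483<\frac{\sqrt{15}}8.$$

The same lemma shows that the new pair is interior, with $\sigma\le1/8$ and $(x^+)^Ts^+\le n\mu^+$. Its coordinates at the current reference point have $\lambda=\lambda^+<1$. □

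### 5.4 The iteration bound

At the starting point (2.2) we have $k=h=0$ and $(x^0)^Ts^0=n\mu^0$. By induction, Lemma 5.5 applies to every iteration. After $j$ iterations, $\nu\le\exp(-j/(2n))$, the residuals are $\nu r_b^0$ and $\nu r_c^0$, and $x^Ts\le\nu n\xi^2$. This proves our last result.

**Theorem 5.6.** *Let $K$ be a proper cone with a logarithmically homogeneous self-concordant barrier of parameter $n\ge2$. Assume (2.4), and let $\epsilon<n\xi^2$. Then Algorithm 2 reaches an interior pair for which $x^Ts$ and both residual norms are at most $\epsilon$ within*

$$\Big\lceil2n\log\frac{\max\{n\xi^2,\|r_b^0\|,\|r_c^0\|\}}\epsilon\Big\rceil$$

*iterations. Each iteration consists of two Newton systems and a number of updates (3.7) bounded by an absolute constant.*

## 6 Conclusions

The agreement between the feasibility condition and the quadratic convergence condition of Darvay's step follows from self-concordance. It does not require a symmetric cone. With the measure (3.1) and the scaling point as reference point, the sharp LO estimate holds for every logarithmically homogeneous self-concordant barrier, and it leads to feasible and infeasible full-step methods with small explicit constants.

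Two questions remain open. The first is whether a damped form of (3.5) converges globally when $\sigma\ge1$. The second is how the methods perform in computation, and in particular how many updates (3.7) they need in practice.

## References

[1] H.H. Bauschke, D.A. McLaren and H.S. Sendov, Fitzpatrick functions: inequalities, examples, and remarks on a problem by S. Fitzpatrick, *J. Convex Anal.* 13 (2006) 499–523.

[2] Z. Darvay, New interior point algorithms in linear programming, *Adv. Model. Optim.* 5 (2003) 51–92.

[3] P. Dvurechensky and Yu. Nesterov, Improved global performance guarantees of second-order methods in convex minimization, arXiv:2408.11022.

[4] S. Fitzpatrick, Representing monotone operators by convex functions, *Proc. Centre Math. Anal. Austral. Nat. Univ.* 20 (1988) 59–65.

[5] G. Gu, M. Zangiabadi and C. Roos, Full Nesterov–Todd step infeasible interior-point method for symmetric optimization, *European J. Oper. Res.* 214 (2011) 473–484.

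[6] R. Hildebrand, Optimal step length for the Newton method near the minimum of a self-concordant function, arXiv:2003.08650.

[7] R. Hildebrand, Scaling points and reach for non-self-scaled barriers, conference talk (cited from memory).

[8] T. Myklebust and L. Tunçel, Interior-point algorithms for convex optimization based on primal-dual metrics, arXiv:1411.2129.

[9] Yu. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, Boston, 2004.

[10] Yu. Nesterov, Towards nonsymmetric conic optimization, CORE Discussion Paper 2006/28.

[11] Yu. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, Philadelphia, 1994.

[12] Yu. Nesterov and M.J. Todd, Self-scaled barriers and interior-point methods for convex programming, *Math. Oper. Res.* 22 (1997) 1–42.

[13] D. Papp and A. Varga, Interior-point algorithms with full Newton steps for nonsymmetric convex conic optimization, arXiv:2502.16020.

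[14] C. Roos, A full-Newton step $O(n)$ infeasible interior-point algorithm for linear optimization, *SIAM J. Optim.* 16 (2006) 1110–1136.

[15] C. Roos, An improved and simplified full-Newton step $O(n)$ infeasible interior-point method for linear optimization, *SIAM J. Optim.* 25 (2015) 102–114.

[16] A. Skajaa and Y. Ye, A homogeneous interior-point algorithm for nonsymmetric convex conic optimization, *Math. Program.* 150 (2015) 391–422.

[17] G.Q. Wang and Y.Q. Bai, A new full Nesterov–Todd step primal-dual path-following interior-point algorithm for symmetric optimization, *J. Optim. Theory Appl.* 154 (2012) 966–985.

[18] L. Zhang, Y. Bai, Y. Xu and Z. Jin, An improved infeasible interior-point method with full-Newton step for linear optimization, *Pac. J. Optim.* 10 (2014) 631–647.

[19] R.-J. Zhang, W. Fu and Y.-H. Dai, A primal-dual interior-point method for nonsymmetric conic optimization with conjugate-free scaling, arXiv:2608.09206.
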